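\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TVD}{\mathrm{TVD}}

\begin{document}
\begin{frontmatter}

\title{A union bound for code generator matrices as RNG conditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomasi, Meneghetti and Sala bound the distance from uniform of independent
biased bits, conditioned with the generator matrix of a binary linear code,
by a sum of biases over the non-zero codewords. We prove this theorem, for
arbitrary unequal biases and with the same constant, by one union bound and
with no Walsh transform. Each input bit is treated as either stuck or fair,
and each term of the sum becomes the probability that a codeword meets only
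stuck bits. We also adapt the argument to the weight distribution bound for
independent symbols over any finite field.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The aim of this note is to give a simpler proof of the main theorem of Tomasi,
Meneghetti and Sala \cite[Theorem~2]{TMS}. Let $G$ generate a binary linear
code $C$, and let the random number generator (RNG) produce a vector $X$ of
independent, not necessarily identically distributed bits. The theorem says
that the $\ell_1$ distance of $Y=GX$ from uniform is at most the sum of the
biases of the parities $\mathbf c\cdot X$ over the non-zero $\mathbf c\in C$.
For equal biases this sum is determined by the weight distribution of $C$.

A bound in terms of the minimum distance is due to Lacharme \cite{La}. The
weight distribution bound was obtained in \cite{MST} by expanding the output
probabilities and tracking cancellations, and in \cite{TMS} through the
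Hadamard matrix. The simplest earlier proof we know is that of Zhou and Bruck
\cite[Lemmas~1 and~2, Equation~(8)]{ZB}. It inverts the Walsh transform,
applies the triangle inequality to obtain an XOR lemma, and evaluates each
coefficient by the piling-up lemma. Sk\'orski, Soto and G\"unl\"u \cite{SSG}
also invert the transform, and obtain sharper estimates from Plancherel's
identity.

The spectral proof can itself be written in a few lines, so the gain here is
in what the proof uses rather than in its length. We need no transform,
orthogonality relation, inversion formula or XOR lemma, and the piling-up lemma
comes out as a by-product. The only tools are two facts of linear algebra: a
linear map sends a uniform vector to a uniform vector of its image, and a
point outside a subspace is separated from it by a linear form. Every term in
the bound is the probability of an event.

The ingredients are familiar. Linear codes were used as extractors for sources
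with some fixed bits in \cite{CGH,BBR}. Union bounds over codewords are
standard for erasures, and Kim and Kumar \cite{KK} use them for memories with
stuck-at defects. Conditioning until the randomised generators span the group
is the idea behind strong uniform times for walks on the cube \cite{AD,Ma}.
Noise is also compared with erasures, by deeper inequalities, in work on code
smoothing \cite{PB}. Our contribution is the observation that these elementary
ideas give exactly the inequality of \cite{TMS}; we have not found this
derivation in the literature.

Section~\ref{sec:stuck} describes biased bits as stuck or fair, and
Section~\ref{sec:binary} proves the theorem and its corollaries. The main proof
is complete at that point. Section~\ref{sec:nonbinary} treats the non-binary
extension in \cite{TMS}, whose statements are themselves spectral and for which
we claim no simplification. Result numbers for \cite{TMS} and \cite{ZB} refer
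to the arXiv versions.

\section{Total variation distance and stuck bits}
\label{sec:stuck}

Let $Y\in\F_2^k$ have mass function $\mu_Y$, and let $U$ be uniform on
$\F_2^k$. As in \cite{TMS}, we write
\[
  \delta_Y=\|\mu_Y-\mu_U\|_1=2\,\TVD(Y,U),
  \qquad
  \varepsilon_B=|\PP(B=0)-\PP(B=1)|
\]
for the distance of $Y$ from uniform and the bias of a bit $B$. The support
$\supp\mathbf c$ of a vector is the set of its non-zero positions.

Let $X\in\F_2^n$ have independent entries $X(j)$ with biases $\varepsilon_j$,
and let $Y=GX$ for a matrix $G\in\F_2^{k\times n}$ with columns $\mathbf g_j$.
Adding a constant vector to $X$ changes no bias of a parity and only translates
$Y$, so we may assume that $\PP(X(j)=0)=(1+\varepsilon_j)/2$ for all $j$. We
can then generate $X$ as follows:
\begin{quote}
Independently for each $j$, make bit $j$ \emph{stuck} at $0$ with probability
$\varepsilon_j$, and otherwise toss a fair coin for it.
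\end{quote}
Let $S$ be the set of stuck positions. Given $S$, the parity $\mathbf c\cdot X$
is zero if $\supp\mathbf c\subseteq S$, and is a fair bit otherwise. Hence
\begin{equation}\label{eq:bias}
  \varepsilon_{\mathbf c\cdot X}=\PP(\supp\mathbf c\subseteq S)
  =\prod_{j\in\supp\mathbf c}\varepsilon_j .
\end{equation}

Given $S$, the output $Y$ is a linear image of the fair bits, so it is uniform
on
\[
  V=\operatorname{span}\{\mathbf g_j : j\notin S\}.
\]
The uniform distribution on $V$ has total variation distance $1-|V|/2^k$ from
$\mu_U$. Taking $U$ independent of $S$ and averaging over $S$, the triangle
inequality gives
\begin{equation}\label{eq:tvd}
  \TVD(Y,U)\le\EE\bigl[1-|V|/2^k\bigr]=\PP(U\notin V).
\end{equation}

\section{Union bound on binary generator matrices as extractors}
\label{sec:binary}

It remains to list the ways in which $U$ can miss $V$. There is one for each
non-zero codeword.

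\begin{theorem}[{\cite[Theorem~2]{TMS}}]\label{thm:main}
Let $G$ be a generator matrix of a binary $(n,k,d)$ linear code $C$, let
$X\in\F_2^n$ have independent entries with arbitrary distributions, and let
$Y=GX$. Then
\[
  \delta_Y\le\sum_{\mathbf c\in C\setminus\{\mathbf 0\}}
  \varepsilon_{\mathbf c\cdot X}.
\]
\end{theorem}

\begin{proof}
If $U\notin V$, then some $\mathbf b\ne\mathbf 0$ has $\mathbf b\cdot U=1$ and
$\mathbf b\cdot\mathbf g_j=0$ for all $j\notin S$. The latter condition says
that the codeword $\mathbf b^TG$ has its support in $S$. By \eqref{eq:tvd}, the
union bound, the independence of $U$ and $S$, and \eqref{eq:bias},
\[
  \frac{\delta_Y}{2}
  \le\sum_{\mathbf b\ne\mathbf 0}
     \PP(\mathbf b\cdot U=1)\,\PP\bigl(\supp(\mathbf b^TG)\subseteq S\bigr)
  =\frac12\sum_{\mathbf c\in C\setminus\{\mathbf 0\}}
     \varepsilon_{\mathbf c\cdot X}. \qedhere
\]
\end{proof}

Substituting the product in \eqref{eq:bias} gives Corollaries~2 and~3 of
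\cite{TMS}.

\begin{corollary}\label{cor:wd}
In Theorem~\ref{thm:main}, suppose that every input bit has bias at most
$\varepsilon\le1$, and let $A_l$ count the codewords of weight $l$. Then
\[
  \delta_Y\le\sum_{l=d}^nA_l\varepsilon^l\le(2^k-1)\varepsilon^d .
\]
\end{corollary}

Stopping before the union bound also gives information. The subspace $V$ is
proper exactly when $S$ contains the support of a non-zero codeword. By
\eqref{eq:tvd}, $\TVD(Y,U)$ is therefore at most the probability that $C$
cannot be uniquely decoded when its positions are erased independently with
probabilities $\varepsilon_j$.

The same description determines the output distribution exactly, and recovers
the sharp pointwise bound behind the min-entropy results of Gruji\'c and
Verbauwhede \cite{GV}; see also \cite[Theorem~3]{SSG}.

\begin{corollary}\label{cor:exact}
In Theorem~\ref{thm:main}, normalise $X$ as in Section~\ref{sec:stuck}, and let
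$N$ count the codewords supported in $S$, including $\mathbf 0$. Then
\[
  2^k\mu_Y(\mathbf y)=\EE\bigl[N\,1_{\{\mathbf y\in V\}}\bigr],
  \qquad
  \max_{\mathbf y}\bigl|2^k\mu_Y(\mathbf y)-1\bigr|
  =\sum_{\mathbf c\in C\setminus\{\mathbf 0\}}\varepsilon_{\mathbf c\cdot X}.
\]
\end{corollary}

\begin{proof}
The word $\mathbf b^TG$ is supported in $S$ exactly when
$\mathbf b\in V^\perp$. Thus $N=2^k/|V|$, which gives the first identity. The
quantity $N1_{\{\mathbf y\in V\}}-1$ equals $N-1$ if $\mathbf y\in V$. Otherwise
it equals $-1$, and then $N\ge2$. Hence
$|2^k\mu_Y(\mathbf y)-1|\le\EE[N-1]$, with equality at $\mathbf y=\mathbf 0$.
By \eqref{eq:bias}, $\EE[N-1]$ is the stated sum.
\end{proof}

\section{Bounds on non-binary extractors}
\label{sec:nonbinary}

Now let $G$ generate an $(n,k,d)$ code $C$ over a finite field $\F_q$, and let
the $X(j)\in\F_q$ be independent with mass functions $\mu_j$. As before, $Y=GX$
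and $\delta_Y$ is its $\ell_1$ distance from uniform. Fix a non-trivial additive
character $\psi$ of $\F_q$, and put
\[
  \lambda_j(a)=\EE\,\psi(aX(j)),\qquad
  \lambda_{j*}=\max_{a\ne0}|\lambda_j(a)| .
\]
The $\lambda_j(a)$ are the eigenvalues of convolution by $\mu_j$, with
orthogonal eigenvectors $x\mapsto\psi(-ax)$. On functions of sum zero, this
convolution therefore has Euclidean operator norm $\lambda_{j*}$.

The substitute for a stuck bit is the matrix decomposition of Rozenman and
Vadhan \cite{RV}. With $u$ the uniform mass function on $\F_q$, write
\begin{equation}\label{eq:split}
  \mu_j=\lambda_{j*}\nu_j+(1-\lambda_{j*})u,
  \qquad
  \nu_j=u+(\mu_j-u)/\lambda_{j*},
\end{equation}
taking $\nu_j=u$ if $\lambda_{j*}=0$, in which case $\mu_j=u$. The function
$\nu_j$ has sum $1$ but may take negative values. Convolution by $\nu_j$ fixes
constants, and maps the functions of sum zero to themselves with norm at most
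$1$. So it never increases the Euclidean norm.

\begin{theorem}\label{thm:q}
For independent symbols over $\F_q$ and $Y=GX$ as above,
\[
  \delta_Y\le\frac1{\sqrt{q-1}}
  \sum_{\mathbf c\in C\setminus\{\mathbf 0\}}\
  \prod_{j\in\supp\mathbf c}\lambda_{j*}.
\]
In particular, if every $\lambda_{j*}\le\lambda\le1$, then
$\delta_Y\le\sum_{l=d}^nA_l\lambda^l\le(q^k-1)\lambda^d$.
\end{theorem}

\begin{proof}
For a function $\nu$ on $\F_q$, define an operator on functions on $\F_q^k$ by
\[
  T_j^\nu f(\mathbf y)=\sum_{a\in\F_q}\nu(a)f(\mathbf y-a\mathbf g_j).
\]
These operators commute, and $\mu_Y$ is obtained by applying all the
$T_j^{\mu_j}$ to the point mass at $\mathbf 0$. Put each $j$ in $S$
independently with probability $\lambda_{j*}$, define $V$ and $N=q^k/|V|$ as
before, and let $u_V$ be the uniform mass function on $V$. Expanding by
\eqref{eq:split} gives
\[
  \mu_Y=\EE[K_Su_V],\qquad K_S=\prod_{j\in S}T_j^{\nu_j}.
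\]
Each factor of $K_S$ acts as convolution by $\nu_j$ on every line parallel to
$\mathbf g_j$, or is the identity if $\mathbf g_j=\mathbf 0$. Thus $K_S$ fixes
$\mu_U$ and does not increase the Euclidean norm. By Cauchy--Schwarz,
\[
  \|K_Su_V-\mu_U\|_1\le q^{k/2}\|u_V-\mu_U\|_2=\sqrt{N-1}
  \le\frac{N-1}{\sqrt{q-1}},
\]
where the last step holds because $N=1$ or $N\ge q$. Now average over $S$.
Since $N-1$ counts the non-zero codewords supported in $S$, its mean is the sum
in the statement.
\end{proof}

This contains the weight distribution and minimum distance bounds of
\cite[Corollaries~6 and~7]{TMS}. The extra factor $(q-1)^{-1/2}$ can also be
obtained from Plancherel's identity.

The remaining statements of \cite[Section~5]{TMS} involve the individual
$\lambda_j(a)$, and we have no transform-free proof of them. For completeness,
here is the standard calculation. With $\mathbf c=\mathbf b^TG$, independence
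gives
\[
  \lambda_Y(\mathbf b):=\EE\,\psi(\mathbf b\cdot Y)
  =\EE\prod_j\psi\bigl(\mathbf c(j)X(j)\bigr)
  =\prod_j\lambda_j(\mathbf c(j)),
\]
which is \cite[Theorem~5]{TMS}. The sum
$\sum_{\mathbf b}\psi(\mathbf b\cdot\mathbf z)$ is $q^k$ for
$\mathbf z=\mathbf 0$ and vanishes otherwise. Taking $\mathbf z=Y-\mathbf y$
and averaging,
\[
  q^k\mu_Y(\mathbf y)-1
  =\sum_{\mathbf b\ne\mathbf 0}\psi(-\mathbf b\cdot\mathbf y)\lambda_Y(\mathbf b),
  \quad\text{so}\quad
  \delta_Y\le\sum_{\mathbf c\in C\setminus\{\mathbf 0\}}
  \prod_j|\lambda_j(\mathbf c(j))| .
\]
For identically distributed symbols, grouping the codewords by composition
gives the complete weight enumerator bound of \cite[Corollary~6]{TMS}, with
the eigenvalues taken in modulus.

\section{Conclusions}

For independent bits, the bound of Tomasi, Meneghetti and Sala is a union
bound. A non-zero codeword $\mathbf c$ meets only stuck bits with probability
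$\varepsilon_{\mathbf c\cdot X}$, and when it does, it excludes half of the
outputs. Adding these contributions proves the theorem with its original
constant. For independent symbols over larger fields, the same count of
codewords gives the weight distribution bound once stuck symbols are replaced
by contractions.

\end{document}
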